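# A Necessary and Sufficient Distributed Sum-of-Squares Program for Local Stability of a Class of Parabolic PDEs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Distributed sum-of-squares (SOS) programming was recently proposed as a sufficient test for the bound $\|u(t)\|\le Me^{-\lambda t}\|u(0)\|$ on solutions of a polynomial Partial Differential Equation (PDE) that start in a ball. This paper gives a test that is also necessary. It applies to coupled 1D polynomial PDEs with linear boundary conditions that are strictly parabolic on the relevant ball, and whose lower-order terms are subcritical in the chosen Sobolev norm. This class contains semilinear, quasilinear and, for periodic boundary conditions, fully nonlinear equations. We prove that a distributed SOS program with data $r>0$, $M>1$, $\lambda>0$ is feasible at some degree if and only if the bound holds on the ball of radius $r$ with some gain below $M$ and some rate above $\lambda$. We also prove that the earlier program, with its SOS cone as defined, is infeasible at every degree for the Fisher equation with Dirichlet conditions. For that equation we give an explicit certificate in the new cone.

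## I. Introduction

This paper asks which local stability estimates for a polynomial PDE can be proved by semidefinite programming (SDP). A basic example is the Fisher equation with Dirichlet Boundary Conditions (BCs),

$$u_t=u_{ss}+\alpha u+\beta u^2,\qquad u(t,0)=u(t,1)=0. \tag{1}$$

For $\alpha<\pi^2$ and $\beta\ne0$, small solutions decay but large ones need not. One therefore seeks a radius $r$, gain $M$ and rate $\lambda$ such that

$$\|u(0)\|\le r\quad\Longrightarrow\quad\|u(t)\|\le Me^{-\lambda t}\|u(0)\|. \tag{2}$$

Richardson, Jagt, Peet and Papachristodoulou [1] gave a general test for (2) in the $L_2$ norm. Using Partial Integral (PI) operators [2], they define a cone of distributed SOS polynomials, denoted here by $\Sigma^0$. With $g=r_0^2-\|u\|^2$, their main theorem asks for $V,p_1,p_2\in\Sigma^0$ such that

$$V-\epsilon_0^2\|u\|^2\in\Sigma^0,\quad C_0^2\|u\|^2-V-p_1g\in\Sigma^0,\quad-\dot V-2\lambda V-p_2g\in\Sigma^0. \tag{3}$$

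It concludes (2) with $M=C_0/\epsilon_0$ and $r=r_0/M$. This test has two sources of conservatism. The Lyapunov Functional (LF) $V$ must decay on a ball $M$ times larger than the certified one. Moreover, a valid inequality need not have a certificate in $\Sigma^0$.

For ODEs, converse results are well developed. Exponential stability on a bounded set yields polynomial and SOS Lyapunov functions [3], [4], and Lyapunov conditions can capture rate performance exactly [5]. For nonlinear PDEs, the SOS tests of [1], [6]–[8] are sufficient conditions. The moment hierarchy of [9] converges on a finite time interval if there is no relaxation gap, and [10] excludes such a gap for quasi-dissipative equations. Positivity certificates are also known for polynomials on Sobolev balls [11] and for polynomials in the moments of a measure [12]. To our knowledge, none of these works gives an SDP hierarchy that is necessary and sufficient for (2) for nonlinear PDEs.

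**Contribution:** We construct such a hierarchy for the parabolic, subcritical PDEs of Def. 1. It loses nothing in $r$ and arbitrarily little in $M$ and $\lambda$ (Thm. 1). Two changes are made to (3). The SOS cone is enlarged so that it is closed under products, and the state is divided by its exponential envelope, which becomes an extra variable. The improvement is strict, since (3) has no solution for (1) when $\beta\neq0$ (Prop. 1).

Several ingredients are borrowed. LFs that are polynomial in finitely many modes and the energy are due to Goulart and Chernyshenko [7]. After rescaling, our LF acts as a barrier functional, as in [13]. The fixed denominator follows Reznick [14]. Smoothing a value function of perturbed trajectories is a standard converse technique, as in Clarke, Ledyaev and Stern [15].

## II. Notation

Functions are defined on $\Omega=[0,1]$ with values in $\mathbb R^\nu$. Let $\partial=\partial/\partial s$ and $\mathcal D^ju=(u,\dots,\partial^ju)$, with $\mathcal D^{-1}u$ empty. Fix integers $0\le k<\ell$, and set

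$$m=\ell-k,\qquad E_j(u)=\sum_{i\le j}\|\partial^iu\|_{L_2}^2,\qquad E=E_k,\qquad\Delta=1+E_\ell .$$

For an arbitrary real matrix $B$, define

$$X=\left\{u\in H^\ell: B\begin{bmatrix}\mathcal D^{\ell-1}u(0)\\ \mathcal D^{\ell-1}u(1)\end{bmatrix}=0\right\}.$$

Let $H$ be the closure of $X$ in $H^k$, with norm $\|u\|=E(u)^{1/2}$ and inner product $\langle\cdot,\cdot\rangle$. Since $H\supset H_0^k$, the space $H$ is defined by the linear boundary relations of order below $k$ that hold on $X$. We set $\Delta=\infty$ on $H\setminus X$.

Polynomials are dense in $X$, because boundary values can be corrected by Hermite interpolation. Fix polynomials $\phi_1,\phi_2,\ldots\in X$ that are orthonormal in $H$ and have dense span in $X$. The letters $c,C$ denote positive constants.

## III. A Class of Parabolic Polynomial PDEs

We consider PDEs in the weak form

$$\frac{d}{dt}\langle u,\phi\rangle=a(u;\phi):=\sum_{j=0}^\ell\int_\Omega G_j(s,\mathcal D^\ell u)^\top\partial^j\phi\,ds\qquad\forall\phi\in X, \tag{4}$$

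where the $G_j$ are polynomials with $G_j(s,0)=0$. Give each component of a $j$th derivative the *weight* $w_j=\max\{0,j-k+\frac12\}$. The weight of a monomial is the sum of the weights of its factors.

**Definition 1.** The PDE (4) is *admissible on the ball of radius $R$* if

$$a(u;\phi)=-\int_\Omega\partial^\ell\phi^\top A(s,\mathcal D^{k-1}u)\,\partial^\ell u\,ds+a_{\rm low}(u;\phi),$$

where:

- every monomial of $a_{\rm low}$, including its factor of $\phi$, has weight below $2m+1$;
- the polynomial matrix $A+A^\top$ is positive definite on the compact set $\Gamma=\{(s,\mathcal D^{k-1}u(s)):s\in\Omega,\ u\in H,\ \|u\|\le R\}$.

The following families satisfy the weight condition. They are admissible whenever $A+A^\top\succ0$ on $\Gamma$.

1. *Semilinear equations in $L_2$* ($k=0$). For $\ell=1$, we may take $u_t=u_{ss}+c_1uu_s+f(u)$ with $\deg f\le4$ and Dirichlet, Neumann or Robin BCs. Boundary terms are written as integrals of derivatives. For $\ell=2$, we may take the Kuramoto–Sivashinsky and Cahn–Hilliard equations with clamped BCs.

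2. *Quasilinear systems in $H^1$* ($k=1$, $\ell=2$). Take $u_t=F:=A(s,u)u_{ss}+f(s,u,u_s)$ with Dirichlet or Neumann BCs. The degree in $u$ is arbitrary, and $f$ is at most quadratic in $u_s$. Here $a=\int F^\top(\phi-\phi_{ss})$.

3. *Fully nonlinear periodic systems in $H^{2m+1}$* ($k=2m+1$). Take $u_t=F(\mathcal D^{2m}u)$ for any polynomial $F$ with $F(0)=0$. In each term of $\langle F,\phi\rangle$ of order at least $m$, move $m$ derivatives onto $\phi$. At most $m+1$ derivatives remain on $F$. The factors of $u$ then have total weight at most $m$, except in the principal term, where $A=(-1)^{m+1}\partial F/\partial(\partial^{2m}u)$.

On bounded subsets of $H$, the Gagliardo–Nirenberg inequalities give $\|\partial^ju\|_{L_2}\le C\Delta^{(j-k)_+/2m}$ and, for $j<\ell$, $\|\partial^ju\|_{L_\infty}\le C\Delta^{w_j/2m}$. Estimate the two highest-order factors of each monomial in $L_2$ and the others in $L_\infty$. For an admissible PDE, this gives

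$$|a(u;\phi)|\le C(\Delta(u)+\Delta(\phi))\quad\text{on bounded subsets of }H. \tag{5}$$

**Definition 2.** A *solution* is a weakly continuous $u:[0,T]\to H$ with $\int_0^T\Delta(u)\,dt<\infty$ that satisfies (4) in time-integrated form. We say that $\mathrm{ES}(r,M,\lambda)$ holds if every solution satisfies (2).

Now write $u=\rho y$ with $\rho(t)=\rho(0)e^{-\lambda t}$. The form $a_\rho(y;\phi)=\rho^{-1}a(\rho y;\phi)$ is polynomial in $\rho$, and

$$\dot\rho=-\lambda\rho,\qquad\frac d{dt}\langle y,\phi\rangle=\lambda\langle y,\phi\rangle+a_\rho(y;\phi). \tag{6}$$

Solutions of (6) are defined as in Def. 2. For $\rho=0$ the system is linear. We use the coordinates

$$x_0=E(y),\qquad x_1=\rho,\qquad x_{i+1}=\langle y,\phi_i\rangle\quad(i\ge1),$$

with Lie derivatives

$$\mathcal Lx_0=2\lambda E+2a_\rho(y;y),\qquad\mathcal Lx_1=-\lambda\rho,\qquad\mathcal Lx_{i+1}=\lambda x_{i+1}+a_\rho(y;\phi_i).$$

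For a polynomial $P$ of any degree and $V=P(x_0,\dots,x_N)$, set $\mathcal LV=\sum_i\partial_iP\,\mathcal Lx_i$.

**Lemma 1.** For an admissible PDE, $V$ is absolutely continuous along solutions of (6), with derivative $\mathcal LV$.

*Proof.* Only $V=E$ needs an argument. The embedding $X\subset H$ is compact, so there is a basis orthogonal in both spaces. Its finite-rank projections $\Pi_n$ contract both norms. By (6), $\frac d{dt}\|\Pi_ny\|^2=2\lambda\|\Pi_ny\|^2+2a_\rho(y;\Pi_ny)$. Integrate in time and let $n\to\infty$, using (5) for $a_\rho$ and dominated convergence. ∎

## IV. Multi-Point SOS Polynomials on a Distributed State

### A. A Limitation of the Single-Integral Cone

For (1), Defs. 4 and 9 of [1] say that each $q\in\Sigma^0$ has the form

$$q(u)=\int_\Omega\sigma\big((\hat{\mathcal U}u_{ss})(s)\big)\,ds. \tag{7}$$

Here $\sigma$ is an SOS polynomial with $\sigma(0)=0$. The vector $\hat{\mathcal U}v$ lists finitely many of the functions $s^i\int_0^s\theta^jv\,d\theta$ and $s^i\int_s^1\theta^jv\,d\theta$. The terms $p_ig$ in (3), however, contain products of two integrals. This mismatch has the following consequence.

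**Proposition 1.** For (1) with $\beta\ne0$, the constraints (3) have no solution, for any $r_0,\epsilon_0,C_0>0$, any $\lambda\ge0$ and any degrees.

*Proof.* See Appendix A. ∎

The numerical feasibility reported in [1, Sec. VIII] must therefore rest on solver tolerance, or on an implemented cone larger than (7). Prop. 1 does not contradict the stability behaviour reported there.

### B. A Cone Closed Under Products

Consider polynomials in $\rho$, in points $s_1,\dots,s_p$, in the components of $\mathcal D^\ell y(s_i)$, and in the indicators $\mathbf 1[s_i<s_j]$. Their integrals over $\Omega^p$, for all $p\geq0$, form a ring $\mathcal A$ of functions of $(\rho,y)\in\mathbb R\times(X\cap C^\infty)$. A *density* is a polynomial in the same variables with coefficients in $\mathcal A$.

**Definition 3.** The cone $\Sigma$ consists of the finite sums of terms

$$\int_{\Omega^p}\omega\,h^2\,ds_1\cdots ds_p, \tag{8}$$

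where $h$ is a density and $\omega$ is a possibly empty product of factors $s_i(1-s_i)$. Given $r>0$ and $M>1$, let

$$g_1=r^2-\rho^2,\qquad g_2=M^2-E,\qquad g_3=E-1.$$

We write $f\in\mathcal Q$ if, for some integer $d\ge0$,

$$\Delta^df=\sum_{J\subseteq\{1,2,3\}}\sigma_J\prod_{j\in J}g_j,\qquad\sigma_J\in\Sigma. \tag{9}$$

Both cones are closed under sums and products. If $f\in\mathcal Q$ is continuous on $\mathbb R\times X$, then by density it is nonnegative on the shell

$$\mathcal S=\{(\rho,y)\in\mathbb R\times X:|\rho|\le r,\ 1\le\|y\|\le M\}.$$

Once $d$, the degrees and the numbers of points are bounded, (9) is an SDP constraint. Indeed, sums of terms (8) take the form $\int\omega Z^\top QZ$, with $Z$ a fixed vector of densities and $Q$ positive semidefinite. To compare the two sides of (9), write $y$ as the Hermite interpolant of its boundary data plus a PI operator applied to $v=\partial^{2\ell}y$. Integrating out the points, as in [1, Lem. 4], gives a polynomial in $\rho$, the boundary data in $\ker B$, and $v$, with piecewise polynomial kernels. It vanishes exactly when its symmetrized kernels vanish, which is a finite set of linear equations.

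We write $f\preceq g$ if $g-f\in\mathcal Q$. We also use this notation when $f$ and $g$ depend on some points. Those points are then left unintegrated in (8), and (9) holds almost everywhere in them.

Call $f\in\mathcal A$ *subcritical* if it is a linear combination of single integrals of monomials in $\rho,s,\mathcal D^\ell y(s)$ of weight below $2m+1$. All $x_i$ are subcritical. For an admissible PDE, so are the $\mathcal Lx_i$ with $i\ge1$.

**Lemma 2.** If $f$ is subcritical and $\eta>0$, then $\pm f\preceq\eta\Delta+C_\eta$ for some constant $C_\eta$.

*Proof.* See Appendix B. ∎

### C. Characters of the Cone

We use the Krivine–Kadison–Dubois representation theorem [16, Thm. 5.4.4] in the following form.

> Let $\mathcal B$ be a commutative real unital algebra. Let $\mathcal B_+\subset\mathcal B$ contain all squares and be closed under sums and products. Suppose that each $f\in\mathcal B$ satisfies $C\pm f\in\mathcal B_+$ for some $C$. Call a unital homomorphism $\chi:\mathcal B\to\mathbb R$ a *character* if it is nonnegative on $\mathcal B_+$. If $\chi(f)>0$ for every character $\chi$, then $f\in\mathcal B_+$.

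We apply it to

$$\mathcal B=\{f\in\mathcal A[1/\Delta]:\ \pm f\preceq C\text{ for some }C\},\qquad\mathcal B_+=\mathcal B\cap\mathcal Q.$$

This is a ring, because $2(C^2\pm fg)=(C+f)(C\pm g)+(C-f)(C\mp g)$. It contains $1/\Delta$, $\rho$ and $E$. It also contains the other $x_i$, since $E-x_{i+1}^2=\|y-x_{i+1}\phi_i\|^2\in\Sigma$. The set $\mathcal K$ of its characters is compact under pointwise convergence, by Tychonoff's theorem. Put $\tau(\chi)=\chi(1/\Delta)\in[0,1]$.

**Lemma 3.** Let $\chi\in\mathcal K$. If $\tau(\chi)=0$, then $\chi(f/\Delta)=0$ for all subcritical $f$. If $\tau(\chi)>0$, there is $(\rho_\chi,y_\chi)\in\mathcal S$ with $\tau(\chi)\Delta(y_\chi)\le1$ and

$$\chi(f/\Delta)=\tau(\chi)f(\rho_\chi,y_\chi)\quad\text{for all subcritical }f.$$

In the latter case, $\chi(x_i)=x_i(\rho_\chi,y_\chi)$ for all $i$.

*Proof.* See Appendix C. ∎

**Lemma 4.** If the PDE is admissible on the ball of radius $Mr$, then

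$$-C\Delta\preceq\mathcal LE\preceq C-c\Delta. \tag{10}$$

*Proof.* See Appendix D. ∎

The proofs of Lemmas 2 and 4 do not use $g_3$. Their conclusions therefore hold as ordinary inequalities whenever $|\rho|\le r$, $y\in X$ and $\|y\|\le M$.

## V. From Characters to Solutions of the PDE

In this section, $r>0$, $M>1$, $\lambda>0$, and the PDE is admissible on the ball of radius $Mr$. We show that paths driven by characters approximate true solutions, and so inherit their stability.

**Lemma 5.** Let $(\rho_n,y_n):[0,T]\to\mathbb R\times H$ be measurable, with $|\rho_n|\le r$, $\|y_n\|\le M$ and $\sup_n\int_0^T\Delta(y_n)\,dt<\infty$. Suppose that for each $i\ge1$, uniformly in $t$,

$$x_i(\rho_n,y_n)\Big|_0^t-\int_0^t\mathcal Lx_i(\rho_n,y_n)\,dt'\to0.$$

Then there are a solution $(\rho,y)$ of (6) and a subsequence along which $x_i(\rho_n,y_n)\to x_i(\rho,y)$ uniformly for each $i\ge1$, and $E(y_n)\to E(y)$ almost everywhere.

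*Proof.* By Lem. 2, $f(\rho_n,y_n)$ is uniformly integrable for each subcritical $f$. The Arzelà–Ascoli theorem and a diagonal argument then give uniform convergence of each $x_i$, $i\ge1$, to a continuous limit. These limits define $\rho$ and a weakly continuous $y$ with $\|y\|\le M$. Weak lower semicontinuity and Fatou's lemma give $\int\Delta(y)\,dt<\infty$.

The set $K_L=\{|\rho|\le r,\ \|y\|\le M,\ \Delta\le L\}$ is weakly compact in $\mathbb R\times X$. Its topology is given by the metric $\sum_{i\ge1}2^{-i}|x_i-x_i'|$. A subcritical monomial has at most one factor of order $\ell$, and weak convergence in $X$ implies uniform convergence of the lower derivatives. Hence each subcritical $f$ is uniformly continuous on $K_L$.

Both $(\rho_n,y_n)$ and $(\rho,y)$ lie in $K_L$ outside a set of times of measure at most $C/L$. Thus $f(\rho_n,y_n)\to f(\rho,y)$ in measure, and in $L_1$ by Vitali's theorem. Taking $f=\mathcal Lx_i$ gives (6) for each $\phi_i$, and (5) extends it to all $\phi\in X$. Taking $f=E$ and a further subsequence completes the proof. ∎

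**Lemma 6.** Suppose $\mathrm{ES}(r,M',\lambda')$ holds with $1\le M'<M$ and $\lambda'>\lambda$. If $|\rho(0)|\le r$ and $\|y(0)\|\le1$, then (6) has a solution for all $t\ge0$, and every solution satisfies

$$\|y(t)\|\le M'e^{-(\lambda'-\lambda)t}. \tag{11}$$

*Proof.* First let $\rho(0)\ne0$. Then $\rho y$ solves (4), which gives (11). For existence, take Galerkin approximations in $\mathrm{span}\{\phi_1,\dots,\phi_n\}$ from any initial state of norm at most $M'$. They satisfy $\dot E=\mathcal LE$. By (10), they obey $\|y_n\|\le M$ and $\int\Delta(y_n)\,dt\le M^2/c$ up to time $T_*=(M^2-M'^2)/C$. Lem. 5 gives a solution on $[0,T_*]$. When $\|y(0)\|\le1$, the bound (11) lets us repeat this step indefinitely.

Now let $\rho(0)=0$. Take solutions with $\rho_n(0)=r/n$ and $y_n(0)=y(0)$. Lem. 1 and (10) bound $\int_0^T\Delta(y_n)\,dt$. By Lem. 5, there is a solution on $[0,T]$ with $\rho=0$ that satisfies (11). At $\rho=0$, the system is linear and $\mathcal LE$ is a quadratic form, so (10) implies $\mathcal LE\le CE$. Grönwall's inequality shows that this solution is unique. ∎

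For $N\ge1$ and $\chi\in\mathcal K$, define the position and velocity

$$\mathbf x(\chi)=\big(\chi(x_i)\big)_{i=0}^N,\qquad\mathbf f(\chi)=\big(\chi(\mathcal Lx_i/\Delta)\big)_{i=0}^N .$$

By Lemmas 2 and 4, these are well defined and continuous on $\mathcal K$.

**Definition 4.** An *$N$-chain* consists of points $\xi^0,\dots,\xi^n\in\mathbb R^{N+1}$ with $n\ge1$, characters $\chi_j$, and steps $h_j\ge0$, such that

$$\xi^j=\xi^{j-1}+h_j\mathbf f(\chi_j),\qquad|\xi^{j-1}-\mathbf x(\chi_j)|<\tfrac1N,\qquad|\xi^j-\mathbf x(\chi_j)|<\tfrac1N.$$

Its *length* is $S=\sum_jh_j$ and its *duration* is $\sum_jh_j\tau(\chi_j)$.

**Lemma 7.** Under the hypothesis of Lem. 6, there is $N$ such that every $N$-chain satisfies

$$\frac{\xi_0^n}{M^2}+\frac{S+1}N\le\xi_0^0. \tag{12}$$

*Proof.* Suppose that for each $N$ some chain, of duration $T_N$, violates (12). Interpolate it linearly. By (10), $\mathbf f_0\le C\tau-c$. On any portion of the chain, therefore,

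$$\text{increase of }\xi_0\ \le\ C\cdot\text{duration}-c\cdot\text{length}. \tag{13}$$

Also $1-\frac1N<\xi_0<M^2+\frac1N$. Hence portions of bounded duration have bounded length.

Define a step function $(\rho_N,y_N)$ on $[0,T_N]$ that equals $(\rho_{\chi_j},y_{\chi_j})$ on consecutive intervals of size $h_j\tau(\chi_j)$. Lem. 3 gives the following facts.

- Steps with $\tau(\chi_j)=0$ take no time and do not change $\xi_i$ for $1\le i\le N$.
- On the other steps, $\dot\xi_i=\mathcal Lx_i(\rho_N,y_N)$ for $1\le i\le N$, and $|\xi_i-x_i(\rho_N,y_N)|<1/N$ for $0\le i\le N$.
- The integral of $\Delta(y_N)$ over a time interval is at most the length of the corresponding portion.

So Lem. 5 applies on any sequence of time windows of fixed size. After passing to a subsequence, there are two cases.

*Case 1: $T_N\to\infty$.* From $\dot\xi_1=-\lambda\rho_N$ we get $|\xi_1(t)|\le(r+1)e^{-\lambda t}+1/N$. Fix $T$ and apply Lem. 5 on $[T_N-T,T_N]$. The limit solves (6) on $[0,T]$ with $\rho=0$. It satisfies $1\le\|y\|\le M$ almost everywhere, and hence everywhere by Lem. 1. By linearity, (11) applies to $y/M$. This gives $1\le MM'e^{-(\lambda'-\lambda)T}$, which is false for large $T$.

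*Case 2: $T_N\to T<\infty$.* The lengths are bounded. The failure of (12) then forces the initial value of $\xi_0$ to tend to $1$ and its final value to tend to $M^2$. By (13), $T>0$. For $0<T'<T$, Lem. 5 and (13) give a solution on $[0,T']$ with

$$M^2-C(T-t)\le E(y(t))\le1+Ct.$$

This holds for all $t$, by continuity. Thus $\|y(0)\|\le1$, and (11) gives $M^2-C(T-T')\le M'^2$. This is false for $T'$ close to $T$. ∎

## VI. An Exact Distributed SOS Program for Local Stability

**Theorem 1.** Let $r>0$, $M>1$ and $\lambda>0$, and let the PDE (4) be admissible on the ball of radius $Mr$. The following are equivalent.

(a) $\mathrm{ES}(r,M',\lambda')$ holds for some $M'\in[1,M)$ and $\lambda'>\lambda$.

(b) There are $\epsilon,\delta>0$, an integer $N$ and a polynomial $P$ such that $V=P(x_0,\dots,x_N)$ satisfies

$$M^2V-E\in\mathcal Q,\qquad E-V-\epsilon\in\mathcal Q,\qquad-\mathcal LV-\delta\in\mathcal Q. \tag{14}$$

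In that case, every $u(0)\in H$ with $\|u(0)\|\le r$ has a solution for all $t\ge0$.

*Proof.* (b)⇒(a). On $\mathcal S$ we have $E/M^2\le V\le E-\epsilon$ and $\mathcal LV\le-\delta$. Replacing $\lambda$ by $\lambda'$ changes $\mathcal LV$ by $\lambda'-\lambda$ times a polynomial in $x_0,\dots,x_N$. That polynomial is bounded on $\mathcal S$. So $\mathcal LV\le0$ on $\mathcal S$ for some rate $\lambda'>\lambda$. Choose $M'\in(1,M)$ with $M'^2>(1-\epsilon)M^2$.

Let $u$ be a solution with $\|u(0)\|\le\rho_0\le r$ and $\rho_0>0$. Set $\rho=\rho_0e^{-\lambda't}$ and $y=u/\rho$. Suppose $\|y\|$ first reaches $M'$ at time $t_1$, and let $t_0<t_1$ be the last earlier time with $\|y\|=1$. On $[t_0,t_1]$ we have $1\le\|y\|\le M'$, so Lem. 1 gives

$$M'^2/M^2\le V(t_1)\le V(t_0)\le1-\epsilon,$$

a contradiction. Thus $\|u(t)\|\le M'\rho_0e^{-\lambda't}$. Taking the infimum over $\rho_0$ proves (a).

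(a)⇒(b). Take $N$ from Lem. 7. For $\xi$ at distance less than $1/N$ from $\mathbf x(\mathcal K)$, define

$$U(\xi)=\sup\left\{\frac{\xi_0^n}{M^2}+\frac SN:\ N\text{-chains with }\xi^0=\xi\right\}.$$

A chain of length zero and (12) give

$$\xi_0/M^2\le U(\xi)\le\xi_0-1/N. \tag{15}$$

A small translate of a chain is a chain. So $U$ is lower semicontinuous, and hence measurable.

Let $\chi\in\mathcal K$, $|\zeta|\le\frac1{2N}$, and $h\ge0$ with $h|\mathbf f(\chi)|<\frac1{2N}$. Adding one step at the start of a chain shows that

$$U\big(\mathbf x(\chi)+\zeta+h\mathbf f(\chi)\big)+h/N\le U\big(\mathbf x(\chi)+\zeta\big). \tag{16}$$

Convolve $U$ with a smooth, even probability density supported in $|\zeta|\le\frac1{2N}$. The result $\tilde U$ is smooth near $\mathbf x(\mathcal K)$. It satisfies (15), because those bounds are affine. Averaging (16) and letting $h\downarrow0$ gives $\nabla\tilde U(\mathbf x(\chi))\cdot\mathbf f(\chi)\le-1/N$.

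The set $\mathbf x(\mathcal K)$ is compact and $\mathbf f$ is bounded. Choose a polynomial $P$ whose values and gradient on $\mathbf x(\mathcal K)$ are sufficiently close to those of $\tilde U+\frac1{2N}$. Since characters are homomorphisms,

$$\chi(V)=P(\mathbf x(\chi)),\qquad\chi(\mathcal LV/\Delta)=\nabla P(\mathbf x(\chi))\cdot\mathbf f(\chi).$$

With $\epsilon=\delta=\frac1{4N}$, every character is therefore positive on

$$M^2V-E,\qquad E-V-\epsilon,\qquad-\mathcal LV/\Delta-\delta.$$

By the representation theorem, these three elements lie in $\mathcal Q$. Finally, $-\mathcal LV\succeq\delta\Delta\succeq\delta$, which proves (b). The existence statement follows from Lem. 6. ∎

The constraints (14) are affine in $P,\epsilon,\delta$ and the Gram matrices, so they form a hierarchy of SDPs. Suppose (2) holds with constants $(r,M_0,\lambda_0)$, where $M_0\geq1$. Then the hierarchy succeeds for the same $r$, every $\lambda\in(0,\lambda_0)$, and every $M>M_0$ for which the PDE is admissible on the ball of radius $Mr$.

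**Remark (relation to (3)).** With $\delta=0$, the argument for (b)⇒(a) still proves (2). It needs no parabolicity, and it applies to any $V$ that has a Lie derivative along the solutions considered. If the PI variables of [1] are also allowed in densities, this form of (14) contains (3). Given a solution $V$ of (3) and $M>C_0/\epsilon_0$, use

$$\frac{V(\rho y)}{(\rho M\epsilon_0)^2},\qquad r=\frac{r_0}M,\qquad\epsilon=1-\frac{C_0^2}{M^2\epsilon_0^2}.$$

The constraints follow because $q(\rho y)/\rho^2$ is SOS for $q\in\Sigma^0$, and $g(\rho y)=r^2g_2+Eg_1$. Letting $M\downarrow C_0/\epsilon_0$ recovers the conclusion of [1, Thm. 1] on the open ball.

## VII. Example

Consider (1) with $(\alpha,\beta)=(5,1)$, the example of [1], and take $k=0$, $\ell=1$. By Prop. 1, program (3) is infeasible. We give an exact solution of (14), with no denominator, for $r=3$, $M^2=1.01$ and $\lambda=0.1$. With $D=\|y_s\|_{L_2}^2$,

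$$\mathcal LE=10.2E-2D+2\rho\int_\Omega y^3ds.$$

Since $y(s)=\int(\mathbf 1[\theta<s]-\frac12)y_\theta\,d\theta$, identity (19) below gives $y(s)^2\preceq D/4$. Hence

$$2\rho\int y^3\preceq2\int y^4+\tfrac12\rho^2E\preceq\tfrac12DE+4.5E\preceq0.505D+4.5E.$$

Choose a polynomial $q$ with $q_s-q^2\ge9.86$ on $\Omega$. One is obtained by approximating $\mu\tan(\mu(s-\frac12))$ in $C^1$, where $9.86<\mu^2<\pi^2$. Then

$$D=\int(y_s+qy)^2+\int(q_s-q^2)y^2\succeq9.86E.$$

It follows that $\mathcal LE\preceq(14.7-1.495\cdot9.86)E\preceq-0.04$. So $V=E/M^2$ solves (14) with $\epsilon=1-M^{-2}$ and $\delta=0.04/M^2$. These constants were chosen for verification by hand and are not optimal.

## VIII. Conclusion

For admissible parabolic PDEs in one spatial variable, distributed SOS programming characterizes local exponential estimates. We have established:

- an SOS cone that is closed under products and is represented by SDPs;
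- a program whose feasibility is equivalent to (2), with the same radius and arbitrarily small margins in gain and rate;
- infeasibility of the single-integral program for the Dirichlet Fisher equation, at every degree.

We give no bound on the degree required. The converse does not cover non-parabolic PDEs or critical lower-order terms. It also does not cover general fully nonlinear equations with non-periodic BCs.

## Appendix: Proofs

### A. Proof of Proposition 1

Suppose (3) holds. Here $E=\|u\|_{L_2}^2$, and we write $F(u)=u_{ss}+\alpha u+\beta u^2$. For $u\in C_c^\infty(0,1)$, the chain rule gives $\dot V(u)=DV(u)[F(u)]$.

Write the quadratic part of $V$ as $\frac12b(u,u)$, where $b(u,h)=\int(\mathcal Pu_{ss})h_{ss}$ and $\mathcal P=\hat{\mathcal U}^*Q\hat{\mathcal U}$ with $Q$ symmetric. This is a PI operator with polynomial kernels. Choose $n$ larger than the degrees of the kernels of $\mathcal P$ and of every $\hat{\mathcal U}$ used in (3). For an open interval $I$, let

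$$Y(I)=\{\partial^n\psi:\psi\in C_c^\infty(I)\}.$$

For $u=\partial^n\psi$, integration by parts shows that $\hat{\mathcal U}u_{ss}$ and $\mathcal Pu_{ss}$ are differential expressions in $\psi$. In particular, for test functions $h$,

$$b(u,h)=\int(L\psi)h,$$

where $L$ is a differential operator with polynomial coefficients.

Call $q$ *additive* if $q(u+w)=q(u)+q(w)$ whenever $u\in Y(I_1)$ and $w\in Y(I_2)$ with $I_1\cap I_2=\emptyset$. The polynomial $\sigma$ in (7) vanishes to second order at $0$. So each $q\in\Sigma^0$ is additive, as is $u\mapsto Dq(u)[h]$. Put $I=(0,\frac13)$, $J=(\frac13,\frac23)$ and $I_0=(0,\frac23)$.

*Step 1: $V$ is quadratic on $Y(I_0)$.* The second constraint makes $p_1E$ additive. Thus $p_1(u)E(w)+p_1(w)E(u)=0$ for $u\in Y(I_0)$ and $w\in Y((\frac23,1))$. Since $p_1\ge0$, it vanishes on $Y(I_0)$. Hence $\epsilon_0^2E\le V\le C_0^2E$ on $Y(I_0)$. As $V$ is polynomial along rays, $V=\frac12b(u,u)$ there. So $b$ is bounded and coercive on $Y(I_0)$ in the $L_2$ norm.

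For $u\in Y(I_0)$, the distribution $h\mapsto DV(u)[h]-b(u,h)$ on $I_0$ annihilates $Y(I_0)$. It is therefore a polynomial $\pi(u)$ in $s$ of degree below $n$, and it is additive in $u$.

*Step 2: $b(u,u^2)=0$ on $Y(I)$.* Put $W(u)=\beta\pi(u)-p_2(u)$, again a polynomial in $s$. For $u\in Y(I_0)$ we have $u_{ss}+\alpha u\in Y(I_0)$, so

$$\dot V-p_2E=b(u,F(u))+\int W(u)u^2ds. \tag{17}$$

By the third constraint, the left side is additive and nonpositive. The term $b(u,F(u))=\int(L\psi)F(u)$ is also additive. Hence, for $u,w$ belonging to disjoint subintervals of $I_0$,

$$\int W(u)w^2ds+\int W(w)u^2ds=0. \tag{18}$$

Squares of elements of $Y(J)$ approximate any Dirac mass in $J$. We can therefore choose $w_1,\dots,w_n\in Y(J)$ so that the functionals $\int(\cdot)w_i^2$ form a basis of the dual of the polynomials of degree below $n$. Then (18) gives

$$W(u)(s)=\int K(s,\theta)u(\theta)^2d\theta\qquad\forall u\in Y(I),$$

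for a fixed polynomial $K$.

Apply (18) again, with $u^2$ and $w^2$ concentrating at two distinct points of $I$. This shows that $K$ is antisymmetric, so the last term of (17) vanishes on $Y(I)$. Thus $b(u,F(u))\le0$ on the linear space $Y(I)$. Its cubic part $\beta b(u,u^2)$ must then vanish.

*Step 3: contradiction.* By coercivity, $L\ne0$. Let $l(s)\partial^d$ be its leading term, and choose $s_0\in I$ with $l(s_0)\ne0$. For a function $h$, write $h_\eta(s)=h((s-s_0)/\eta)$. If $\psi,h\in C_c^\infty(\mathbb R)$ and $u=\partial^n\psi$, then as $\eta\downarrow0$,

$$b(u_\eta,h_\eta)=\eta^{n-d+1}\Big(l(s_0)\int(\partial^d\psi)h+O(\eta)\Big).$$

Coercivity, with $h=u$, gives $d\ge n$. Boundedness, with $h=\partial^d\psi$, then gives $d=n$. Taking $h=u^2$ and using Step 2, we find $\int u^3=0$ for all $u\in Y(\mathbb R)$. Differentiating gives $\int u^2w=0$ for all $w\in Y(\mathbb R)$, so $u^2$ is a polynomial. This is impossible for nonzero $u$ of compact support. ∎

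### B. Proof of Lemma 2

The order $\preceq$ is preserved by sums, by integration over a point, and by multiplication by elements $\succeq0$. In particular, $0\preceq f\preceq g$ implies $f^n\preceq g^n$. The Cauchy–Schwarz inequality holds for $\preceq$, since

$$\int f^2\int g^2-\Big(\int fg\Big)^2=\frac12\iint\big(f(\theta)g(\theta')-f(\theta')g(\theta)\big)^2d\theta\,d\theta'. \tag{19}$$

We also use three classical facts:

- nonnegative univariate polynomials and binary forms are SOS;
- a polynomial nonnegative on $\Omega$ equals $\sigma_0+s(1-s)\sigma_1$ with $\sigma_i$ SOS;
- $\frac1n\sum_{i=1}^nt_i^{2n}-\prod_{i=1}^nt_i^2$ is SOS [17].

Say that $h$ has *growth* $\gamma\in\mathbb Q_{\ge0}$ if $h^{2n}\preceq C\Delta^{2n\gamma}$ for some $n\geq1$ with $2n\gamma$ an integer. The same then holds for all multiples of $n$, so growths add under products.

*Step 1: derivatives.* With $\kappa(s,\theta)=\theta-\mathbf 1[s<\theta]$, every $f\in H^1$ satisfies

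$$f(s)=\int_\Omega\big(f(\theta)+\kappa(s,\theta)\partial f(\theta)\big)d\theta. \tag{20}$$

Let $f$ be a component of $\partial^jy$ with $j<\ell$. Apply (20) to $f^2$, and use (19) and $\kappa^2\preceq1$. This gives

$$f(s)^4\preceq CE_jE_{j+1}, \tag{21}$$

and the same bound at $s=0$ and $s=1$. For $1\le j<\ell$,

$$E_j=E_{j-1}+\big[\partial^{j-1}y^\top\partial^jy\big]_0^1-\int\partial^{j-1}y^\top\partial^{j+1}y.$$

Taking fourth powers and using (19) and (21),

$$E_j^4\preceq C\big(E_{j-1}E_{j+1}E_j^2+E_{j-1}^2E_{j+1}^2\big).$$

Young's inequality then yields $E_j^4\preceq CE_{j-1}^2E_{j+1}^2$.

Put $b_j=E_j^{2m}/\Delta^{2(j-k)}$ for $k\le j\le\ell$. Then $b_k^2\preceq C$ and $b_\ell^2\preceq1$. For $k<j<\ell$ and every $\eta>0$,

$$b_j^2\preceq Cb_{j-1}b_{j+1}\preceq\eta b_{j+1}^2+C_\eta b_{j-1}^2 .$$

By induction upward in $j$, absorbing a small multiple of $b_j^2$ at each step, we get $b_j^2\preceq\eta b_{j+1}^2+C_\eta$ for every $\eta>0$. Induction downward gives $b_j^2\preceq C$. Thus $E_j$ has growth $(j-k)_+/m$. By (21), each component of $\partial^jy(s)$ with $j<\ell$ has growth $w_j/2m$.

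*Step 2: monomials.* Suppose $h(s)$ has growth $\gamma$. For suitable $n$, the third classical fact gives

$$\Big(\int h^2f^2\Big)^n=\int_{\Omega^n}\prod_ih(s_i)^2f(s_i)^2\preceq C\Delta^{2n\gamma}\Big(\int f^2\Big)^n.$$

If $\int f^2$ and $\int g^2$ have growths $2\gamma_1$ and $2\gamma_2$, it follows from (19) that $\int hfg$ has growth $\gamma+\gamma_1+\gamma_2$.

Given a monomial of weight $w<2m+1$, let $f$ and $g$ be its two factors of highest order, inserting factors $1$ if needed. The other factors have order below $\ell$, and $\rho$ and $s$ have growth $0$. If $f$ and $g$ both have order at least $k$, the integral has growth $(w-1)/2m<1$. Otherwise it has growth at most $\frac12$.

In either case, the integral $q$ satisfies $(q/\Delta)^{2n}\preceq C/\Delta$ for some $n$. The polynomials $\eta+C_\eta t^{2n}\mp t$ are nonnegative for large $C_\eta$. Substituting $t=q/\Delta$ and multiplying by $\Delta$ proves the lemma. ∎

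### C. Proof of Lemma 3

By Lem. 2, $|\chi(f/\Delta)|\le\eta+C_\eta\tau(\chi)$ for every $\eta>0$. This settles the case $\tau(\chi)=0$. If $\tau(\chi)>0$, extend $\chi$ to an order-preserving homomorphism on $\mathcal B[\Delta]$ by setting $\chi(\Delta)=1/\tau(\chi)$. Let $\rho_\chi=\chi(\rho)$.

*Step 1: moments.* Call $\int\pi^\top\partial^jy$ a *moment* when $\pi$ is a polynomial and $j\le\ell$. By Cauchy–Schwarz,

$$\chi\Big(\int\pi^\top\partial^jy\Big)^2\le\|\pi\|_{L_2}^2\,\chi\big(\|\partial^jy\|_{L_2}^2\big).$$

So there is $Y_j\in L_2$ with $\chi(\int\pi^\top\partial^jy)=\int\pi^\top Y_j$ for all $\pi$, and $\|Y_j\|_{L_2}^2\le\chi(\|\partial^jy\|_{L_2}^2)$.

Every linear relation among moments that holds on $X$ is preserved by $\chi$. Integration by parts against polynomials vanishing at both ends therefore gives $Y_{j+1}=\partial Y_j$. By (20), boundary values are sums of moments, so $y_\chi:=Y_0$ satisfies the BCs. Hence $y_\chi\in X$ and $\Delta(y_\chi)\le1/\tau(\chi)$.

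*Step 2: point values.* The map $s\mapsto\kappa(s,\cdot)$ is continuous into $L_2$. For $\eta\in(0,1)$, we can thus choose a polynomial $\kappa_\eta$ with $\int(\kappa-\kappa_\eta)^2d\theta\le\eta^2$ on $\Omega$. The left side is a polynomial in $s$, so this inequality also holds for $\preceq$.

For a component $f$ of $\partial^jy$ with $j<\ell$, let $f^\eta(s)$ be the right side of (20) with $\kappa_\eta$ in place of $\kappa$. It is a polynomial in $s$ and in moments of order at most $j+1$. By (19),

$$(f(s)-f^\eta(s))^2\preceq\eta^2E_{j+1},\qquad f(s)^2+f^\eta(s)^2\preceq CE_{j+1}. \tag{22}$$

*Step 3: subcritical integrals.* Let $q$ be the integral of a subcritical monomial with $d\ge1$ factors of $y$. Replace every factor $f$, except one of highest order, by $f^\eta$. The result $q^\eta$ is a polynomial in $\rho$ and moments, so $\chi(q^\eta)=q^\eta(\rho_\chi,y_\chi)$.

Telescoping, (19) and (22) give $(q-q^\eta)^2\preceq C\eta^2\Delta^d$. Here $C$ is independent of $\eta$, and neither $g_2$ nor $g_3$ is used. The inequality thus holds both under $\chi$ and at $(\rho_\chi,y_\chi)$. Letting $\eta\to0$ gives $\chi(q)=q(\rho_\chi,y_\chi)$. In particular, $E(y_\chi)=\chi(E)\in[1,M^2]$, so $(\rho_\chi,y_\chi)\in\mathcal S$. ∎

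### D. Proof of Lemma 4

Omit $g_3$ from the definition of $\preceq$. Apply the representation theorem to the ring of densities $h$ in one point $s$ that satisfy $\pm h\preceq C$ for some $C$. This ring contains $s$, $\rho$, and, for $j\le k$, the moments of order $j$ and $\|\partial^jy\|_{L_2}^2$. By (22), it also contains the components of $\mathcal D^{k-1}y(s)$.

Let $\chi$ be one of its characters. Then $\chi(s)\in\Omega$ and $|\chi(\rho)|\le r$. Step 1 of Appendix C, restricted to $j\le k$, gives $Y\in H$ with $\|Y\|\le M$ that represents the moments. By (22), $\chi(\mathcal D^{k-1}y(s))=\mathcal D^{k-1}Y(\chi(s))$. Thus $\chi$ maps $(s,\rho\mathcal D^{k-1}y(s))$ into $\Gamma$. Consequently, for any polynomial $p$,

$$p>0\text{ on }\Gamma\quad\Longrightarrow\quad p(s,\rho\mathcal D^{k-1}y(s))\succeq0. \tag{23}$$

Let $W$ be a symmetric polynomial matrix that is positive definite on $\Gamma$. Choose $\eta>0$ so that $W-\nu\eta I$ is still positive definite there. Approximating its square root by a polynomial matrix $Z$ gives

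$$W=Z^\top Z+\nu\eta I+R,\qquad|R_{ij}|<\eta\text{ on }\Gamma.$$

Evaluate these matrices at $(s,\rho\mathcal D^{k-1}y(s))$, and let $z=\partial^\ell y(s)$. By (23),

$$R_{ij}z_iz_j+\tfrac\eta2(z_i^2+z_j^2)=\tfrac14(\eta+R_{ij})(z_i+z_j)^2+\tfrac14(\eta-R_{ij})(z_i-z_j)^2\succeq0.$$

Summing over $i$ and $j$ gives $z^\top Wz\succeq0$.

Apply this to the symmetric parts of $A-cI$ and $CI-A$, and integrate over $s$. We obtain

$$c\|\partial^\ell y\|_{L_2}^2\preceq\int z^\top Az\,ds\preceq C\|\partial^\ell y\|_{L_2}^2.$$

Both $\mathcal LE+2\int z^\top Az\,ds$ and $\Delta-\|\partial^\ell y\|_{L_2}^2$ are subcritical. Lem. 2 now gives (10). ∎
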